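# Holonomy Covers Are Universal: Minimal Markovization of Finite POMDPs under Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a holonomy-cover decision process (HCDP), the visible state is Markov and each of its transitions permutes a hidden layer. Zhang, Chen, Imani, and Lan introduced HCDPs as a special class of POMDPs whose minimal memory can be described. We prove that this class is universal. If every action is played with probability at least $\eta>0$, then **every finite POMDP is an HCDP over a sliding window of its history**, up to an error exponentially small in the window length. No mixing, observability, or irreducibility is assumed, and we determine the least possible number of layers.

The error does not grow with time. For a model with $n$ states and bit size $N$, a deterministic controller with $\mathrm{poly}(N)+O(n\log(1/\varepsilon))$ bits tracks the belief to expected accuracy $\varepsilon$ at every time, under every exploring policy. Without exploration, this fails for every finite memory.

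The same structure governs hidden stochastic games with trembling hands. For any number of players, a uniform equilibrium payoff exists and is approximated by finite-memory strategies. In the zero-sum case the uniform value exists and is computable. Thus the failure of the limit value discovered by Ziliotto cannot occur at any fixed positive trembling rate.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) recovers a Markov state by maintaining its belief. The belief ranges over a continuum, so a finite agent must discard part of it. A sliding window discards everything old. This is safe in some environments, while in others an early event stays relevant forever. A theory of minimal memory should say what can persist and what it costs to keep.

Zhang et al. (2026) isolate one mechanism of persistence. In their HCDPs a hidden layer never affects the observations and is permuted by each visible transition. They identify the minimal exact Markov state of such a process. They make no claim about general POMDPs and leave stochastic transport as a future direction. We ask whether general POMDPs have any other mechanism of long-term memory, and show that under persistent exploration they do not. After an initial period, every belief has the approximate form

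$$
b_t\approx\sum_j p(j)\,D\bigl(v_t,g_t(j)\bigr).
$$

Here $v_t$ is a window of recent history, $D$ is a fixed decoder, the weights $p$ no longer change, and $g_t$ is a permutation computed by a finite automaton.

Earlier guarantees for window memories assume filter stability or observability (Kara and Yüksel 2022; Golowich, Moitra, and Rohatgi 2022), which excludes holonomy. For uncontrolled ergodic chains, Kaijser (1975), Kochman and Reeds (2006), and Chigansky and van Handel (2010) determine when the filter forgets. Example 3.3 of the last paper is a two-layer HCDP. The closest structural precedents are in symbolic dynamics. There a factor map splits into separated transition classes (Allahbakhshi and Quas 2013; Allahbakhshi, Hong, and Jung 2015) and decomposes into a class-degree-one map and a finite-to-one map (Yoo 2018). Those decompositions describe which paths are possible. We must also control their posterior weights, under adaptive actions and uniformly in time. Appendix A gives further comparisons and credits.

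Our analysis divides the hidden states into history-dependent *sheets* that can never merge. The true state enters a sheet exponentially fast (Lemma 4.4). The posterior weights of the sheets then freeze (Lemma 4.6), and the belief inside each sheet forgets its past (Lemma 4.7). The last two facts follow from one inequality on cancellation in signed vectors (Lemma 4.5). What remains to be remembered is which sheet is which, and this information is a permutation.

The paper makes three contributions.

- Every finite POMDP has a holonomy cover under exploration, and an explicit invariant gives the minimal number of layers (Theorem 3.3).
- Polynomially many bits suffice to track the belief for all time (Theorem 5.1), and exploration cannot be dropped (Proposition 5.2).
- In every hidden stochastic game with trembling hands, each limit of finite-horizon equilibrium payoffs is a uniform equilibrium payoff (Theorem 6.3).

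## 2 Preliminaries

This section fixes the model and two ways of comparing hidden states: whether their trajectories can meet, and whether their observations can be told apart.

A finite POMDP $\mathcal P$ has states $\mathcal S$ with $|\mathcal S|=n$, actions $\mathcal A$, observations $\mathcal O$, a kernel $P(s',o'\mid s,a)$, and rewards $r(s,a)\in[0,1]$. An initial observation is absorbed into the prior $b_0$. Observed rewards can be included in $o'$.

A *letter* is a pair $e=(a,o')\in\Sigma=\mathcal A\times\mathcal O$. Write $e_t=(a_t,o_{t+1})$, $H_{t:t'}=e_t\cdots e_{t'-1}$, $H_t=H_{0:t}$, and $b_t=\mathbb P(s_t\in\cdot\mid H_t)$. Put $M_e(s,s')=P(s',o'\mid s,a)$, and let $M_w$ be the product along a word $w$.

Measures are row vectors and $\|\cdot\|$ is the $\ell_1$ norm. We write $\mathbf 1$ for the all-ones column and $\chi_J$ for the indicator row of $J\subseteq\mathcal S$. Define

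$$
J\cdot w=\operatorname{supp}(\chi_JM_w),\qquad B_J(w)=\frac{\chi_JM_w}{\|\chi_JM_w\|}.
$$

If $J\cdot w=\varnothing$, let $B_J(w)$ be a fixed arbitrary distribution. We identify a state $x$ with $\{x\}$.

A policy $\pi$ is *$\eta$-exploring* if $\pi(a\mid w)\ge\eta$ for all actions $a$ and words $w$, where $0<\eta\le1/|\mathcal A|$. It may otherwise depend on the history in any way. Let $\pi(w)$ be the product of its action probabilities along $w$. Then

$$
\mathbb P(H_t=w)=\pi(w)\|b_0M_w\|,\qquad \sum_{|w|=t}\pi(w)\|\alpha M_w\|=\|\alpha\|\quad(\alpha\ge0).\tag{1}
$$

The *past* at time $t$ is $(s_0,\dots,s_t,H_t)$. Given the past, the process restarts from $s_t$ under an $\eta$-exploring policy. Given only $H_t$, it restarts from $b_t$. Let $p_{\min}$ be the least positive entry of $P$ and put $\kappa=\eta p_{\min}$. Given the past, any feasible labeled path of length $j$ from $s_t$ is followed with probability at least $\kappa^j$. A state is *recurrent* if it lies in a bottom strongly connected component of the transition graph.

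States $x,y$ are *separated* if $x\cdot w\cap y\cdot w=\varnothing$ for every word $w$, including the empty word. Sets are separated if all their cross pairs are. Successors of separated states under a common word are separated. If $x,y$ are not separated, a shortest path in the graph of pairs gives a witness $w$ of length at most $m:=n^2$.

Vectors $f,f'$ are *equivalent*, written $f\equiv f'$, if $(f-f')M_w\mathbf 1=0$ for all $w$. Multiplication by $M_e$ preserves equivalence. Define

$$
d(f,f')=|\mathcal A|^{-n}\sum_{|w|=n}\bigl|(f-f')M_w\mathbf 1\bigr|\le\|f-f'\|.
$$

Then $d(f,f')=0$ exactly when $f\equiv f'$ (Paz 1971). Indeed, the spans of $\{M_w\mathbf 1:|w|=j\}$ increase with $j$ because $\sum_{o'}M_{(a,o')}\mathbf 1=\mathbf 1$, and they stabilize by $j=n$.

## 3 Holonomy covers of a general POMDP

This section states the main result. Definition 3.1 introduces the invariant that counts layers, and Definition 3.2 says when an HCDP represents a POMDP. Theorem 3.3 shows that a representation always exists, stays accurate for all time, and can be chosen minimal.

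**Definition 3.1 (Frames and degree).** Nonempty sets $I_1,\dots,I_k\subseteq\mathcal S$ are *matched* if there are mutually equivalent distributions $\beta_j\in\Delta(I_j)$. They form a *frame* if they are matched and pairwise separated. The *degree* $k^\star\in\{1,\dots,n\}$ of $\mathcal P$ is the largest size of a frame.

The members of a frame never merge, yet no observation distinguishes the distributions $\beta_j$. An HCDP with $k$ layers has degree $k$. The states over one observation form a frame, and a feasible letter moves any frame to disjoint nonempty sets over one observation.

**Definition 3.2 (Window cover).** A *window HCDP* with $k$ layers has visible states $v\in\Sigma^{2L}$ and a kernel $P_O(o'\mid v,a)$. The letter $e=(a,o')$ shifts the window and applies a permutation $\sigma_{v,e}\in S_k$ to the layer. A decoder $D(v,i)\in\Delta(\mathcal S)$ defines the mean reward $R(v,i,a)=\sum_sD(v,i)(s)\,r(s,a)$.

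Put $v_t=H_{t-2L:t}$. The window HCDP is an *$\varepsilon$-cover* of $\mathcal P$ from time $t_0\ge2L$ if the following holds for every prior and every $\eta$-exploring policy. There are layers $i_t\in[k]$, each a function of the past at time $t$, such that for all $t\ge t_0$, with $\mathcal I_t=(H_t,i_{t_0},\dots,i_t)$,

$$
\mathbb E\bigl\|\mathbb P(o_{t+1}\in\cdot\mid\mathcal I_t,a_t)-P_O(\cdot\mid v_t,a_t)\bigr\|\le\varepsilon,\tag{C1}
$$

$$
\mathbb P\bigl(i_{t+1}\ne\sigma_{v_t,e_t}(i_t)\bigr)\le\varepsilon,\tag{C2}
$$

$$
\mathbb E\bigl\|\mathbb P(s_t\in\cdot\mid\mathcal I_t)-D(v_t,i_t)\bigr\|\le\varepsilon.\tag{C3}
$$

These are the three HCDP axioms up to error $\varepsilon$. The visible dynamics are Markov and ignore the layer. Edges permute the layer. The visible state and the layer determine all mean rewards.

**Theorem 3.3 (Universality of holonomy covers).** *For every finite POMDP and every $\eta>0$ there is a constant $K$ with the following property. Let $L\ge1$, $\varepsilon=Ke^{-L/K}$, and $t_0=3L$.*

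*(a) $\mathcal P$ has an $\varepsilon$-cover from time $t_0$ with window length $2L$ and $k^\star$ layers.*

*(b) For this cover there are permutations $g_t\in S_{k^\star}$, determined by $v_{t_0}$, $v_t$, and the zero pattern of $M_{H_{2L:t-L}}$, such that for every prior, every $\eta$-exploring policy, and every $t\ge t_0$,*

$$
\mathbb P\bigl(i_t\ne g_t(i_{t_0})\bigr)\le\varepsilon,\qquad
\mathbb E\Bigl\|b_t-\sum_jp(j)\,D\bigl(v_t,g_t(j)\bigr)\Bigr\|\le\varepsilon,
$$

*where $p=\mathbb P(i_{t_0}\in\cdot\mid H_{t_0})$.*

*(c) Every $\varepsilon'$-cover with $\varepsilon'<1/k^\star$ has at least $k^\star$ layers, whatever its window length and starting time.*

*If $P$ and $\eta$ are rational with total bit size $N$, one can take $K\le2^{\mathrm{poly}(N)}$.*

Part (b) does not follow by composing the edge permutations, since the rare failures in (C2) would accumulate. The zero pattern repairs these failures, and a finite automaton maintains it exactly. The minimality in (c) concerns covers that serve all priors and all rewards. For one fixed reward, the stable quotient of Zhang et al. may merge further layers.

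As an example, let $\mathcal S=\mathbb Z_4$, let the two actions add $0$ and $1$, and let the observation be a coin with bias $1/3$ at even states and $2/3$ at odd states. This is not an HCDP, because observations depend on the hidden state. All four states are separated, and two distributions are equivalent exactly when they give the even states equal mass. Hence $k^\star=2$. The window recovers the parity, and the remaining bit is holonomy.

## 4 Sheets, freezing, and forgetting

This section develops the structure behind Theorem 3.3. Lemma 4.1 supplies the constants. Lemmas 4.3 and 4.4 describe the sheets using supports alone. Lemma 4.5 is the analytic step, from which Lemmas 4.6 and 4.7 control the posterior across sheets and within them.

**Lemma 4.1 (Predictive gap).** *There is $\delta\in(0,1]$ such that, whenever $k\le n+1$ nonempty sets $I_1,\dots,I_k$ are not matched and $\beta_j\in\Delta(I_j)$, some pair satisfies $d(\beta_i,\beta_j)\ge\delta$. For rational data, $\delta$ is computable and at least $2^{-\mathrm{poly}(N)}$.*

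Put

$$
\lambda=\frac{\delta^2\kappa^{2m}}{128n^2},\qquad\theta_L=(1-\lambda)^{\lfloor L/m\rfloor}.
$$

We call a quantity *small* if it is at most $Ke^{-L/K}$, uniformly in the prior, the exploring policy, and the times involved, with $K$ bounded by a fixed polynomial in $1/\lambda$. Both $\theta_L$ and $\sqrt{\theta_L}$ are small. Factors $n$, $|\mathcal A|$, and $1/\delta$ preserve smallness.

**Definition 4.2 (Thin sets and sheets).** A set is *thin* if it is contained in $s\cdot u$ for some recurrent state $s$ and word $u$. For a word $u$, define the ancestor set

$$
\Lambda_u(x)=\{s\text{ recurrent}:x\in s\cdot u\}.
$$

A state $x$ is *settled* for $u$ if $\Lambda_u(x)\neq\varnothing$ and $x$ is separated from $s\cdot u$ for every recurrent $s\notin\Lambda_u(x)$. The *sheets* of $u$ are the classes of settled states with equal ancestor sets.

Subsets and images of thin sets are thin. A settled trajectory can never acquire another ancestor.

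**Lemma 4.3 (Thin sets carry no holonomy).** *If $J$ is thin and $x\in J$, then $x\cdot w=J\cdot w\ne\varnothing$ for some word $w$. Consequently, no two subsets of $J$ form a frame.*

**Lemma 4.4 (Sheet formation).** *The sheets of a word are thin and pairwise separated. For $\tau\ge2L$, the probability that $s_\tau$ lies in no sheet of $H_{\tau-L:\tau}$ is small.*

For a signed vector $f=f_+-f_-$, define

$$
\Phi(f)=\sqrt{\|f_+\|\,\|f_-\|},\qquad
\Psi(f)=\min\Bigl\{\sqrt{\|\alpha\|\,\|\beta\|}:\alpha,\beta\ge0,\ \alpha-\beta\equiv f\Bigr\}.
$$

The minimum is attained by minimizing $\|\alpha\|$, because $\|\alpha\|-\|\beta\|=f\mathbf 1$ is fixed. Clearly $\Psi(f)\le\Phi(f)\le\|f\|/2$.

**Lemma 4.5 (Cancellation).** *For every $\eta$-exploring policy and every $f$,*

$$
\sum_{|w|=L}\pi(w)\,\Psi(fM_w)\le\theta_L\,\Psi(f).
$$

*If the support of $f$ is thin, the same inequality holds with $\Phi$ in place of $\Psi$.*

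Thus every signed vector becomes nearly equivalent to a vector of one sign. On a thin set, it nearly has one sign itself.

**Lemma 4.6 (Freezing).** *Let $q_t=\mathbb P(s_0\in\cdot\mid H_t)$. Then $\mathbb E\sup_{t\ge L}\|q_t-q_L\|$ is small. Moreover, for every initial state $x$, $\mathbb E_x\,d\bigl(B_x(H_L),B_{\mathcal S}(H_L)\bigr)$ is small.*

**Lemma 4.7 (Forgetting).** *Let $J$ be thin, $s_0=x\in J$, and $t\ge L$. The following quantities are small:*

*(i) $\mathbb E_x\|B_x(H_t)-B_J(H_t)\|$;*

*(ii) the probability that some $y\in J$ separated from $x$ satisfies $\|\chi_yM_{H_t}\|\ge\|\chi_xM_{H_t}\|$.*

## 5 Horizon-free belief memory

This section turns the structure into a compact controller. Storing the window of Theorem 3.3 may take exponentially many bits, and Theorem 5.1 avoids storing it. Proposition 5.2 shows that the exploration hypothesis is needed.

A *tracker* is a deterministic finite automaton that reads $H_t$ and outputs a distribution $\widehat b_t$ determined by its current state. It has no external clock.

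**Theorem 5.1 (Polynomial memory for all time).** *Let $P$, $b_0$, and $\eta$ be rational with total bit size $N$, and let $0<\varepsilon<1/2$. There is a tracker whose state has $\mathrm{poly}(N)+O(n\log(1/\varepsilon))$ bits and which satisfies*

$$
\sup_{\pi\ \eta\text{-exploring}}\ \sup_{t\ge0}\ \mathbb E\|b_t-\widehat b_t\|\le\varepsilon .
$$

The tracker stores the sheet weights once and propagates the sheets exactly. It periodically restarts the filters inside the sheets, so no rounding error is carried through more than a bounded number of updates.

**Proposition 5.2 (Exploration is necessary).** *There is a POMDP with three states, two actions, and one observation in which every tracker has $\sup\|b_t-\widehat b_t\|\ge1$, the supremum being over all action sequences and times.*

## 6 Hidden stochastic games with trembling hands

This section applies the sheet structure to several agents who share their observations. Lemma 6.2 shows that beliefs keep returning to nearly the same point, however the agents play. Theorem 6.3 uses these returns to repeat a finite-horizon equilibrium indefinitely.

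**Definition 6.1 (Trembling game and uniform payoffs).** A *hidden stochastic game* is a finite POMDP with $\mathcal A=\prod_\ell\mathcal A^\ell$ and a reward $r^\ell(s,a)\in[0,1]$ for each of finitely many players $\ell$. All players know $b_0$ and observe $H_t$. In the *$\eta$-trembling game* (Selten 1975), every behavior strategy, including every deviation, gives each of the player's actions probability at least $\eta$, where $0<\eta\le\min_\ell1/|\mathcal A^\ell|$.

A vector $x$ is a *uniform $\varepsilon$-equilibrium payoff* if one profile satisfies two conditions at all sufficiently long horizons. Each player's expected average reward is within $\varepsilon$ of $x^\ell$, and no unilateral deviation earns more than $x^\ell+\varepsilon$. It is a *uniform equilibrium payoff* if this holds for every $\varepsilon>0$.

Without trembling, such payoffs need not exist. Ziliotto (2016) gave a zero-sum game whose finite-horizon values do not converge, and Renault and Ziliotto (2020) gave nonzero-sum counterexamples. Chatterjee et al. (2026) recover the zero-sum uniform value under a Doeblin condition, which requires all priors to approach a common belief with positive probability. That condition fails in an HCDP with two layers, with or without trembling. The following substitute always holds.

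**Lemma 6.2 (Renewal).** *For every finite POMDP and all $\eta,\varepsilon>0$, there are integers $\tau,W$ and a finite automaton that reads $H_t$ and marks certain times $t\ge\tau$ as renewals. For every prior and every $\eta$-exploring policy,*

$$
\mathbb P\bigl(\text{no renewal in }[t,t+W]\bigr)\le\varepsilon\quad(t\ge\tau),\qquad
\mathbb E\sup_{t,t'\text{ renewals}}\|b_t-b_{t'}\|\le\varepsilon,
$$

*where an empty supremum is zero. For rational data, $\tau$ and $W$ are computable.*

The belief that recurs may depend on the prior and on early play. With high probability, no later behavior moves it appreciably.

**Theorem 6.3 (Uniform equilibria under trembling).** *For every hidden stochastic game, every trembling rate $\eta>0$, and every $\varepsilon>0$, there is $T_\varepsilon$ with the following property. If $T\ge T_\varepsilon$, every Nash equilibrium payoff of the $T$-stage $\eta$-trembling game is a uniform $\varepsilon$-equilibrium payoff, witnessed by a finite-memory profile. The horizon $T_\varepsilon$ does not depend on the prior or the rewards, and it is computable for rational data. Consequently:*

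*(a) Every accumulation point of $T$-stage equilibrium payoffs as $T\to\infty$ is a uniform equilibrium payoff. In particular, one exists for any number of players.*

*(b) A two-player zero-sum trembling game has a uniform value. For rational data, it can be computed to any accuracy.*

Without trembling, the first assertion of (a) fails even when the state is fully observed (Sorin 1986).

## 7 Conclusion

Under persistent exploration, the memory of a finite POMDP consists of a recent window, a frozen weight vector, and a finite permutation. Holonomy covers are therefore a normal form for finite partial observability, and the degree $k^\star$ is the exact number of layers required. This structure gives belief tracking with polynomially many bits and uniform equilibria in trembling games.

Our constructions use a known model, and their constants grow as $\eta\to0$. We make no claim about that limit. Learning the cover from data and bounding $T_\varepsilon$ sharply remain open.

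## References

- Allahbakhshi, M.; Hong, S.; and Jung, U. 2015. Structure of transition classes for factor codes on shifts of finite type. *Ergodic Theory and Dynamical Systems* 35.
- Allahbakhshi, M.; and Quas, A. 2013. Class degree and relative maximal entropy. *Transactions of the AMS* 365.
- Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.
- Chatterjee, K.; Saona, R.; and Ziliotto, B. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research* 47.
- Chen, T.; and Kiefer, S. 2014. On the total variation distance of labelled Markov chains. *CSL-LICS*. arXiv:1405.2852.
- Chigansky, P.; and van Handel, R. 2010. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Annals of Applied Probability* 20.
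- Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- Kaijser, T. 1975. A limit theorem for partially observed Markov chains. *Annals of Probability* 3.
- Kara, A. D.; and Yüksel, S. 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR* 23.
- Kiefer, S.; and Sistla, A. P. 2016. Distinguishing hidden Markov chains. *LICS*.
- Kochman, F.; and Reeds, J. 2006. A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Annals of Applied Probability* 16.
- Paz, A. 1971. *Introduction to Probabilistic Automata*. Academic Press.
- Renault, J.; and Ziliotto, B. 2020. Hidden stochastic games and limit equilibrium payoffs. *Games and Economic Behavior* 124.
- Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4.
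- Sonin, I. M. 2008. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4.
- Sorin, S. 1986. Asymptotic properties of a non-zero sum stochastic game. *International Journal of Game Theory* 15.
- Yoo, J. 2018. Decomposition of infinite-to-one factor codes and uniqueness of relative equilibrium states. *Journal of Modern Dynamics* 13.
- Zhang, Z.; Chen, Y.; Imani, M.; and Lan, T. 2026. Minimal Markovization via stable quotients in holonomy-cover decision processes. arXiv:2607.27132.
- Ziliotto, B. 2016. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability* 44.

## Appendix A. Positioning relative to prior work

| Work | Model | Behavior | Guarantee |
|---|---|---|---|
| Zhang et al. (2026) | HCDP | Any | Exact minimal quotient |
| Kara and Yüksel (2022); Golowich et al. (2022) | Stable or observable | Any | Window approximation |
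| Chigansky and van Handel (2010) | Irreducible | Uncontrolled | Criterion for forgetting |
| Chatterjee et al. (2022) | Any finite POMDP | One near-optimal policy | Finite memory, with no size bound |
| Chatterjee et al. (2026) | Doeblin, zero-sum | Any | Uniform value |
| This paper | Any finite POMDP or hidden game | Exploring or trembling | Minimal cover, polynomial memory, uniform equilibria |

Several ingredients adapt known ideas. Removing equivalent sub-distributions comes from Chen and Kiefer (2014). Exponential separation of distinguishable chains through a linear-programming gap appears in Kiefer and Sistla (2016). Sheets are finite-time analogues of the transition classes of Allahbakhshi and Quas (2013) and of the jets in Sonin (2008). The loop in Lemma 6.2 is a sheet-wise version of Kaijser's subrectangular product. Dividing play into blocks with a short reset phase follows Chatterjee et al. (2026). The proofs below do not invoke results from these papers.

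## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

For an unmatched tuple, $\max_{i,j}d(\beta_i,\beta_j)$ is continuous and positive on a product of simplices. There are finitely many tuples, so $\delta$ exists.

For rational data, $d(\beta_i,\beta_j)$ is a maximum of finitely many linear forms. Their coefficients lie in $[-1,1]$ and have a common denominator of $\mathrm{poly}(N)$ bits. Each minimum is therefore the value of a linear program in at most $n(n+1)+1$ variables. It is attained at a vertex, and Cramer's rule bounds a positive value below by $2^{-\mathrm{poly}(N)}$. ∎

### B.2 Proof of Lemma 4.3

Let $J\subseteq s\cdot u$ with $s$ recurrent. Since $x$ is reachable from $s$, some word $y$ has $s\in x\cdot y$. With $z=yu$ we get $x\cdot z\supseteq J\ni x$. The sets $x\cdot z^j$ therefore increase with $j$, and for some $j$,

$$
x\cdot z^j=x\cdot z^{j+1}\supseteq J\cdot z^j\supseteq x\cdot z^j\ni x.
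$$

Take $w=z^j$.

Now let $\alpha\equiv\beta$ be distributions on $J$. Choose $w$ as above for some $x\in\operatorname{supp}\alpha$. Then $\alpha M_w\ne0$, so $\beta M_w\ne0$. The support of $\beta M_w$ lies in $J\cdot w=x\cdot w$. Hence the supports of $\alpha$ and $\beta$ are not separated. ∎

### B.3 Proof of Lemma 4.4

A sheet of $u$ lies in $s\cdot u$ for each of its ancestors $s$, so it is thin. Of two distinct sheets, one has an ancestor $s$ that the other lacks. The first lies in $s\cdot u$, and the second is separated from $s\cdot u$.

From any state, a path of length at most $m$ enters the recurrent states, which are never left. Since $\kappa^m\ge\lambda$ and $\tau-L\ge L$, the state $s_{\tau-L}$ is recurrent except with probability $\theta_L$. In that case $s_\tau$ has a nonempty ancestor set.

Fix a recurrent $s$ and put $I_t=s\cdot H_{\tau-L:t}$ for $t\ge\tau-L$. Each of the events "$s_t\in I_t$" and "$s_t$ is separated from $I_t$" persists once it occurs. If neither holds, some path of length at most $m$ from $s_t$ brings about the first. So the probability that neither holds at time $\tau$ is at most $\theta_L$. A union bound over $s$ gives total failure probability at most $(n+1)\theta_L$. ∎

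### B.4 Proof of Lemma 4.5

Let $F$ denote $\Psi$ or $\Phi$. Let $(\alpha,\beta)$ be a minimizing pair in the first case and $(f_+,f_-)$ in the second. In both cases,

$$
F(fM_w)\le\sqrt{\|\alpha M_w\|\,\|\beta M_w\|}.\tag{2}
$$

By (1) and Cauchy–Schwarz, the $\pi$-weighted sum of the right side over words of a fixed length is at most $F(f)$. Applying this after each prefix shows that

$$
E_j=\sum_{|w|=j}\pi(w)F(fM_w)
$$

is nonincreasing. It suffices to prove $E_j\le(1-\lambda)F(f)$ for some $j\le m$. The lemma then follows by iteration, since continuation policies are exploring and images of thin sets are thin.

We may assume $\alpha,\beta\ne0$. Write $\hat\alpha,\hat\beta$ for their normalizations.

*Case 1: $d(\hat\alpha,\hat\beta)\ge\delta/2$.* Let $\mu,\nu$ be the laws of $H_n$ from these two priors. Since $\pi(w)\ge\eta^n$, we have $\|\mu-\nu\|\ge\eta^n\delta/2$. The Hellinger inequality $\sum\sqrt{\mu\nu}\le1-\|\mu-\nu\|^2/8$ and (2) give

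$$
E_n\le\bigl(1-\eta^{2n}\delta^2/32\bigr)F(f)\le(1-\lambda)F(f).
$$

For $F=\Psi$ this case always applies. If the supports of $\alpha,\beta$ were matched, subtracting a small multiple of an equivalent pair would contradict minimality. Lemma 4.1 therefore gives $d(\hat\alpha,\hat\beta)\ge\delta$.

*Case 2: $F=\Phi$ and $d(\hat\alpha,\hat\beta)<\delta/2$.* Let $I$ and $I'$ be the nonempty sets on which $\hat\alpha$ and $\hat\beta$, respectively, are at least $\delta/(8n)$. Conditioning on these sets moves each distribution by at most $\delta/4$ in norm. By Lemma 4.1, $I$ and $I'$ are matched. By Lemma 4.3, they are not separated.

Hence there are a word $w$ of length $j\le m$ and a state $z$ with

$$
(\hat\alpha M_w)(z)\ge c,\qquad(\hat\beta M_w)(z)\ge c,\qquad c=\delta p_{\min}^m/(8n).
$$

Assume by symmetry that $\|\alpha\|\le\|\beta\|$. At least $c\|\alpha\|$ of mass cancels at $z$, so $\|(fM_w)_+\|\le(1-c)\|\alpha M_w\|$. For this word, (2) improves by a factor $1-c/2$. Moreover, $\pi(w)\sqrt{\|\alpha M_w\|\|\beta M_w\|}\ge\eta^mc\,\Phi(f)$. Thus

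$$
E_j\le\bigl(1-\eta^mc^2/2\bigr)\Phi(f)\le(1-\lambda)\Phi(f).\qquad∎
$$

### B.5 Proof of Lemma 4.6

For a random variable $\rho\in[0,1]$, splitting the integral at $c=\mathbb E\rho$ gives

$$
\operatorname{Var}\rho=2\int_0^1\min\bigl\{\mathbb E(\rho-c)_+,\ \mathbb E(\rho-c)_-\bigr\}\,dc.\tag{3}
$$

Fix a state $x$, a level $c\in[0,1]$, and $t\ge L$. Put $f(s)=b_0(s)(\chi_x(s)-c)$, so $\|f\|\le1$. On a history $H_t=wy$ with $|w|=L$,

$$
fM_{wy}\mathbf 1=\|b_0M_{wy}\|\,\bigl(q_t(x)-c\bigr).
$$

Let $(\alpha,\beta)$ attain $\Psi(fM_w)$. The left side equals $\|\alpha M_y\|-\|\beta M_y\|$. Take positive parts and sum over $y$ with the continuation weights. By (1),

$$
\|b_0M_w\|\ \mathbb E\bigl[(q_t(x)-c)_+\mid H_L=w\bigr]\le\|\alpha\|.
$$

The negative part is bounded in the same way by $\|\beta\|$, and $\min\{\|\alpha\|,\|\beta\|\}\le\Psi(fM_w)$. Multiply by $\pi(w)$, sum over $w$, and integrate over $c$. Lemma 4.5 and (3) give

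$$
\mathbb E\operatorname{Var}\bigl(q_t(x)\mid H_L\bigr)\le\theta_L.
$$

Since $q_t(x)$ is a martingale, the left side equals $\mathbb E(q_t(x)-q_L(x))^2$. Doob's $L^2$ inequality and a sum over $x$ give $\mathbb E\sup_{t\ge L}\|q_t-q_L\|\le2n\sqrt{\theta_L}$.

For the second assertion, take the uniform prior on $\mathcal S$. Follow the given policy for $L$ steps and then play uniformly. Bayes' rule gives

$$
q_L(x)\,d\bigl(B_x(H_L),B_{\mathcal S}(H_L)\bigr)=\mathbb E\bigl[\,|q_{L+n}(x)-q_L(x)|\ \big|\ H_L\bigr].
$$

Taking expectations yields $\mathbb E_x\,d(B_x(H_L),B_{\mathcal S}(H_L))\le n\sqrt{\theta_L}$. ∎

### B.6 Proof of Lemma 4.7

(i) Take the uniform prior $b$ on $J$, and put $\rho=\mathbb P(s_0=x\mid H_t,s_t)$. The vector $f=(\chi_x-c\chi_J)/|J|$ has thin support and norm at most one, and

$$
\|(fM_w)_\pm\|=\|bM_w\|\ \mathbb E\bigl[(\rho-c)_\pm\mid H_t=w\bigr].
$$

Lemma 4.5 for $\Phi$ and (3) give $\mathbb E\operatorname{Var}(\rho\mid H_t)\le\theta_L$. By Bayes' rule,

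$$
\mathbb P(s_0=x\mid H_t)\,\|B_x(H_t)-B_J(H_t)\|=\mathbb E\bigl[\,|\rho-\mathbb E[\rho\mid H_t]|\ \big|\ H_t\bigr].
$$

Taking expectations bounds (i) by $n\sqrt{\theta_L}$.

(ii) Fix $y\in J$ separated from $x$, and put $f=\chi_x-\chi_y$. No mass ever cancels, so $\Phi(fM_w)=\sqrt{\|\chi_xM_w\|\|\chi_yM_w\|}$. On the event in question this is at least $\|\chi_xM_w\|$. By (1) and Lemma 4.5, the event has probability at most $\theta_L$. Sum over $y$. ∎

### B.7 Proof of Theorem 3.3

We show that every error term is small. This gives the constant $K$, and Lemma 4.1 gives its bound for rational data.

**Step 1: the layers.** Write a window as $v=uu'$ with $|u|=|u'|=L$, and define

$$
P_O(o'\mid v,a)=B_{\mathcal S}(u')M_{(a,o')}\mathbf 1.
$$

Call a sheet $J$ of $u$ *live* in $v$ if $J\cdot u'\ne\varnothing$ and $d(B_J(u'),B_{\mathcal S}(u'))<\delta/2$. For live sheets, the sets $J\cdot u'$ are pairwise separated and carry distributions at pairwise $d$-distance less than $\delta$. By Lemma 4.1 they are matched. So there are at most $k^\star$ live sheets.

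Number the live sheets injectively in $[k^\star]$. Set $D(v,i)=B_J(u')$ when $J$ has number $i$, and define $D$ arbitrarily on unused numbers.

For $t\ge3L$, write $v_t=u_tu'_t$. Let $Z_t$ be the sheet of $u_t$ containing $s_{t-L}$, if there is one. Let $G_t$ be the event that $Z_t$ exists and is live. On $G_t$ let $i_t$ be its number, and otherwise let $i_t=1$.

**Step 2: conditions (C1) and (C3).** Condition on the past at time $t-L$ and write $x=s_{t-L}$. By Lemma 4.4, $Z_t$ exists except with small probability. Lemmas 4.7(i) and 4.6 show that

$$
\mathbb E\bigl[\|B_x(u'_t)-B_{Z_t}(u'_t)\|;\ Z_t\text{ exists}\bigr]
\quad\text{and}\quad
\mathbb E\,d\bigl(B_x(u'_t),B_{\mathcal S}(u'_t)\bigr)\tag{4}
$$

are small. The triangle and Markov inequalities then show that $\mathbb P(G_t^c)$ is small.

Let $\mathcal G_t=(s_0,\dots,s_{t-L},H_t)$. Actions depend only on the visible history, so $\mathbb P(s_t\in\cdot\mid\mathcal G_t)=B_x(u'_t)$. Also, for every $f$ and $a$,

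$$
\sum_{o'}|fM_{(a,o')}\mathbf 1|\le|\mathcal A|\,d(f,0).
$$

Thus (4) gives (C1) and (C3) with $\mathcal G_t$ in place of $\mathcal I_t$. Since $\mathcal I_t$ is a function of $\mathcal G_t$, Jensen's inequality gives the stated conditions.

**Step 3: transport between any two times.** Let $3L\le t\le t'$ and $w=H_{t-L:t'-L}$. We claim that each sheet of $u_{t'}$ meets at most one of the sets $J\cdot w$, where $J$ ranges over the sheets of $u_t$.

Let $J$ have ancestor set $\Lambda$, and let $z\in J\cdot w$. The sheet $J$ lies in $s\cdot u_t$ for $s\in\Lambda$ and is separated from $s\cdot u_t$ for all other recurrent $s$. Hence $\Lambda_{u_tw}(z)=\Lambda$. On the other hand, $u_tw=yu_{t'}$ with $y=H_{t-2L:t'-2L}$. Successors of recurrent states are recurrent, so

$$
\Lambda_{u_tw}(z)=\{s\text{ recurrent}:s\cdot y\cap\Lambda_{u_{t'}}(z)\ne\varnothing\}.
$$

The right side is constant on each sheet of $u_{t'}$, which proves the claim.

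Among the states $z\in J\cdot w$ settled for $u_{t'}$, choose one maximizing $\|\chi_zM_{u'_{t'}}\|$, with a fixed rule for ties. Let $\psi(J)$ be its sheet. If there is no such state, leave $\psi(J)$ undefined. By the claim, $\psi$ is a partial injection.

Keep the pairs $(J,\psi(J))$ in which both sheets are live. Their numbers define a partial injection of $[k^\star]$. Extend it by a fixed rule to a permutation $g_{t,t'}$. This permutation depends only on $v_t$, $v_{t'}$, and the zero pattern of $M_w$.

On $G_t\cap G_{t'}$, the state $s_{t'-L}$ lies in $(Z_t\cdot w)\cap Z_{t'}$. If $\psi(Z_t)\ne Z_{t'}$, the maximizer lies in another sheet. It is then separated from $s_{t'-L}$ and gives $u'_{t'}$ at least as much likelihood. The set $Z_t\cdot w$ is thin and is determined by the past at time $t'-L$, so Lemma 4.7(ii) applies. We conclude that

$$
\mathbb P\bigl(i_{t'}\ne g_{t,t'}(i_t)\bigr)\ \text{ is small, uniformly in }t'\ge t\ge3L.\tag{5}
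$$

For $t'=t+1$, the word $w$ is one letter of $v_t$. So $g_{t,t+1}$ is a fixed function $\sigma_{v_t,e_t}$ of the edge. This proves (C2) and completes (a).

**Step 4: part (b).** Put $g_t=g_{t_0,t}$. The first estimate is (5). Combining it with (C3) and conditioning on $H_t$ shows that $b_t$ is within small expected distance of

$$
\sum_j\mathbb P(i_{t_0}=j\mid H_t)\,D\bigl(v_t,g_t(j)\bigr).
$$

The layer $i_{t_0}$ is a function of $s_{2L}$ and $H_{3L}$. Lemma 4.6, applied from time $2L$ conditionally on $H_{2L}$, allows us to replace its posterior by $p$ at small cost.

**Step 5: part (c).** Take a frame $I_1,\dots,I_{k^\star}$ with equivalent distributions $\beta_j$. Use the uniform policy and fix a time $t$ at which the cover is valid. All the priors $\beta_j$ give $H_t$ the same law.

Under $\beta_j$, we have $s_t\in I_j\cdot H_t$ almost surely. If $D(v_t,i_t)$ gives that set mass at most $1/2$, the norm in (C3) is at least one. So with probability at least $1-\varepsilon'$, some layer $i$ satisfies

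$$
D(v_t,i)(I_j\cdot H_t)>1/2.
$$

This event depends only on $H_t$. Since $k^\star\varepsilon'<1$, one history satisfies it for all $j$. The sets $I_j\cdot H_t$ are disjoint, so they require distinct layers. ∎

### B.8 Proof of Theorem 5.1

It suffices to achieve error $O(\varepsilon)$. Choose $L\le2^{\mathrm{poly}(N)}\log(1/\varepsilon)$ so that the quantities in Lemmas 4.4, 4.6, and 4.7 are at most $\varepsilon$. Put $\xi=\varepsilon/(4L)$.

A *rounded filter* starts from $b_0$ or from an indicator vector and multiplies by the matrices $M_{e_t}$ without normalizing. Initially and after each step, it rounds positive entries down to integer powers of $1+\xi$. For up to $3L$ steps, each entry stays between $1-\varepsilon$ and $1$ times its exact value. Every nonzero restriction of the vector is therefore accurate to $2\varepsilon$ after normalization. Each entry takes $O(NL/\xi)$ values, so the filter occupies $\mathrm{poly}(N)+O(n\log(1/\varepsilon))$ bits.

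The tracker works as follows.

1. Until time $3L$, it runs a rounded filter from $b_0$ and outputs its normalization.
2. It computes the zero pattern of $M_{H_{L:2L}}$, and from it the sheets $J$ of that word. It then maintains the disjoint sets $J_t=J\cdot H_{2L:t}$.
3. At time $3L$, it stores the first filter and the sets $J_{3L}$. These determine estimates $\widehat p(J)$ of $b_{3L}(J_{3L})$.
4. At each time $\tau\in\{2L,3L,\dots\}$, it starts a rounded filter from the indicator of $\bigcup_JJ_\tau$ and runs it for $2L$ steps.
5. At time $t>3L$, it uses the filter with $L\le t-\tau<2L$. The normalized restriction of this filter to $J_t$ estimates $B_{J_\tau}(H_{\tau:t})$. The output mixes these estimates with weights $\widehat p(J)$ and puts any missing mass on a fixed state.

The tracker stores a bounded number of filters, $O(n^2)$ support bits, and a counter with $O(L)$ values. This is within the stated memory.

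Let $Z$ be the sheet containing $s_{2L}$, with $Z=\bot$ if there is none. We have $b_t=\mathbb E[B_{s_\tau}(H_{\tau:t})\mid H_t]$. On $\{Z=J\}$, the state $s_\tau$ lies in the thin set $J_\tau$. Lemmas 4.4 and 4.7(i) give

$$
\mathbb E\Bigl\|b_t-\sum_J\mathbb P(Z=J\mid H_t)\,B_{J_\tau}(H_{\tau:t})\Bigr\|\le2\varepsilon.
$$

By Lemma 4.6, conditioning the weights on $H_{3L}$ instead costs at most $\varepsilon$. The differences $b_{3L}(J_{3L})-\mathbb P(Z=J\mid H_{3L})$ are nonnegative and sum to at most $\mathbb P(Z=\bot\mid H_{3L})$, whose mean is at most $\varepsilon$. Rounding and the missing mass add $O(\varepsilon)$. No bound depends on $t$ or on the policy. ∎

### B.9 Proof of Proposition 5.2

The states are $1,2,3$ and $s_0=1$. Action $a$ sends $1$ to $1$ or $2$ with equal probability and fixes the other states. Action $a'$ maps $1\mapsto3$, $2\mapsto1$, and $3\mapsto3$. After $(a^ha')^j$, the belief has mass $(1-2^{-h})^j$ on state $1$ and the rest on state $3$.

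Suppose the tracker has $Q$ states. Its state after $Q$ repetitions of $a^ha'$ recurs after arbitrarily many repetitions. The distance between the corresponding beliefs tends to $2(1-2^{-h})^Q$. The supremum of the error is therefore at least $(1-2^{-h})^Q$. Let $h\to\infty$. ∎

### B.10 Proof of Lemma 6.2

Put $\varepsilon_1=\varepsilon/7$. Order the sheets $J_1,\dots,J_k$ of $H_{L:2L}$ by a fixed rule. For $t\ge2L$, define

$$
C_t=(J_1\cdot H_{2L:t},\dots,J_k\cdot H_{2L:t}).
$$

Call any tuple of at most $n$ pairwise separated thin sets, possibly empty, a *coloring*. Let $Z$ be the index of the sheet containing $s_{2L}$, or $\bot$ if there is none. Put $p_t=\mathbb P(Z\in\cdot\mid H_t)$. On $\{Z=j\}$ we have $s_t\in C_t(j)$ for all $t\ge2L$. By Lemmas 4.4 and 4.6, we may fix $L$ so that, for every $\tau\ge3L$,

$$
\mathbb P(Z=\bot)\le\varepsilon_1/2,\qquad\mathbb E\sup_{t\ge\tau}\|p_t-p_\tau\|\le\varepsilon_1.\tag{6}
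$$

**Step 1: the true index becomes closed.** Call $j$ *closed* in a coloring $C$ if $C(j)\ne\varnothing$ and, whenever $C(j)\cdot w\ne\varnothing$, some $w'$ gives $C\cdot ww'=C$. This says that $C$ lies in a bottom strongly connected component of the graph of colorings with nonempty $j$th entry. Such a component is reachable from every vertex of that graph, and closedness persists while the entry remains nonempty.

If $x\in C(j)$, Lemma 4.3 gives a word $w_0$ with $C(j)\cdot w_0\ne\varnothing$ and

$$
x\cdot w_0w=C(j)\cdot w_0w\quad\text{for every }w.\tag{7}
$$

So the pair $(x,C)$ can reach a pair in which $j$ is closed. For fixed $k$ there are at most $U=n(n+1)^n$ pairs, so a path of length at most $U$ suffices. It has conditional probability at least $\kappa^U$. We can therefore fix $\tau\ge3L$ such that

$$
\mathbb P(Z\text{ is closed in }C_\tau)\ge1-\varepsilon_1.\tag{8}
$$

**Step 2: a loop that resets all closed indices.** Fix $C$ and a closed index $j$. Call $x\in C(j)$ *full* for $w$ if $x\cdot w\in\{\varnothing,C(j)\cdot w\}$. Fullness persists when $w$ is extended.

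If $x$ is not full, apply Lemma 4.3 to a state of $x\cdot w$ in the thin set $C(j)\cdot w$. This extends $w$ so that $x$ becomes full and the $j$th entry stays nonempty. After at most $n$ extensions, all states of $C(j)$ are full. By closedness, we can extend once more to a word $z_j$ with $C\cdot z_j=C$.

Let $z$ be the concatenation of the loops $z_j$ over all closed $j$. Then $C\cdot z=C$, and $x\cdot z\in\{\varnothing,C(j)\}$ whenever $j$ is closed and $x\in C(j)$.

The states of $C(j)$ with nonzero rows form a nonempty set $I$, and the block $Q=M_z[I,I]$ is strictly positive. The nonzero rows of $M_z^{h+1}$ indexed by $C(j)$ are the rows of $Q^hM_z[I,\mathcal S]$. By the Perron–Frobenius theorem, their normalizations converge to a common limit. Choose a power $y_C$ of $z$ such that, for each closed $j$, these normalized rows of $M_{y_C}$ are within $\varepsilon_1$ of one another.

Put $y=y_{C_\tau}$. Declare $t\ge\tau+|y|$ a *renewal* if

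$$
C_{t-|y|}=C_\tau\quad\text{and}\quad H_{t-|y|:t}=y.
$$

A finite automaton recognizes renewals.

**Step 3: renewals recur.** Suppose $Z$ is closed in $C_\tau$, and choose $x\in C_\tau(Z)$ with $x\cdot y\ne\varnothing$. At any time $t\ge\tau$, closedness and (7) give a path from $(s_t,C_t)$ to $(x,C_\tau)$. It can be shortened to length at most $U$ and followed by a path labeled $y$. Given the past, a renewal therefore occurs within $U+|y|$ steps with probability at least $\kappa^{U+|y|}$.

There are finitely many colorings. Hence some $W$ makes the conditional probability of no renewal in $[t,t+W]$ at most $\varepsilon_1$. With (8), this proves the first assertion.

**Step 4: beliefs at renewals agree.** Let $t$ be a renewal, and let $j$ be closed in $C_\tau$ with $p_t(j)>0$. Then $\mathbb P(s_t\in\cdot\mid H_t,Z=j)$ is a convex combination of the nonzero normalized rows of $M_y$ indexed by $C_\tau(j)$.

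Let $\mathcal B$ consist of $\bot$ and the indices that are not closed in $C_\tau$. For two renewals $t,t'$,

$$
\begin{aligned}
\|b_t-b_{t'}\|&\le\varepsilon_1+\|p_t-p_{t'}\|+2p_t(\mathcal B)\\
&\le\varepsilon_1+4\sup_{t''\ge\tau}\|p_{t''}-p_\tau\|+2p_\tau(\mathcal B).
\end{aligned}
$$

By (6) and (8), the last expression has mean at most $7\varepsilon_1=\varepsilon$.

For rational data, the words $y_C$ can be found by search, and all other choices follow from the explicit bounds above. ∎

### B.11 Proof of Theorem 6.3

It suffices to prove the main assertion with $6\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Every admissible profile is an exploring policy on joint actions, with rate $\eta$ raised to the number of players. Take $\tau,W$ from Lemma 6.2 for that rate, and let $T\ge(2W+\tau)/\varepsilon$.

Let $\pi^\star$ be a Nash equilibrium of the $T$-stage trembling game, with average payoff vector $x$. Let $\rho$ be the first renewal in $[\tau,\tau+W]$, or $\tau+W$ if there is none. For $h=H_\rho$, let $\pi_h$ be the continuation of $\pi^\star$, and let $X(h)$ be its vector of expected total rewards over the remaining $T-\rho$ stages.

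Every feasible history has positive probability under $\pi^\star$. Hence $\pi_h$ is a Nash equilibrium of the $(T-\rho)$-stage trembling game with prior $b_\rho$.

**The profile.** Follow $\pi^\star$ until time $\rho$, store $h$, and play uniformly until time $\tau+W$. Divide the remaining time into blocks of length $W+T$. In the block starting at $t_1$, wait for the first renewal in $[t_1,t_1+W]$. If it occurs, run $\pi_h$ afresh for $T-\rho$ stages. Play uniformly at all other stages. This profile has finite memory.

**Deviations.** Let player $\ell$ use any admissible strategy. The resulting profile is exploring, so Lemma 6.2 applies. Fix a block. Except with probability $2\varepsilon$, the time $\rho$ is a renewal and the block contains its required renewal $t$.

On that event, the other players use $\pi_h$ from the belief $b_t$. The total reward of a fixed profile over at most $T$ stages is $T$-Lipschitz in the prior. So the deviator's conditional expected reward during this run is at most

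$$
X^\ell(h)+T\|b_t-b_\rho\|.
$$

At most $2W+\tau\le\varepsilon T$ stages of the block lie outside the run. The expected total reward in the block is therefore at most $\mathbb EX^\ell(H_\rho)+4\varepsilon T$.

Using the same deviation until time $\rho$ and then returning to $\pi^\star$ is admissible in the $T$-stage game. Rewards are nonnegative, so $\mathbb EX^\ell(H_\rho)\le Tx^\ell$. The deviator's expected average in every block is thus at most $x^\ell+4\varepsilon$.

**Compliance.** If nobody deviates, then

$$
\mathbb EX^\ell(H_\rho)\ge Tx^\ell-(\tau+W)\ge T(x^\ell-\varepsilon).
$$

The same estimates show that each block yields at least $T(x^\ell-4\varepsilon)$ in expectation. Its expected average is therefore at least $x^\ell-5\varepsilon$. The initial stages and one incomplete block are negligible at long horizons. So $x$ is a uniform $6\varepsilon$-equilibrium payoff.

**Consequences.** Each $T$-stage trembling game has an equilibrium, by backward induction over public histories and Nash's theorem on the simplices of admissible mixed actions. The payoff vectors lie in a compact cube, so they have an accumulation point. Any such point is a uniform $\varepsilon$-equilibrium payoff for every $\varepsilon>0$. This proves (a).

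In the zero-sum case, normalize $r^2=1-r^1$, and let $v_T$ be the $T$-stage value. For $T\ge T_\varepsilon$, the main assertion says that each player can guarantee $v_T$ up to $\varepsilon$ at all sufficiently long horizons. Hence $v_T$ converges to a uniform value $v$, and $|v_T-v|\le\varepsilon$ for $T\ge T_\varepsilon$. For rational data, $T_\varepsilon$ is computable, and backward induction with linear programming computes $v_{T_\varepsilon}$. This proves (b). ∎
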